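# A SHARP THRESHOLD IN THE UNIVERSAL STRONG LAW FOR CONDITIONAL $U$-STATISTICS

Claude

*Autonomous unpublished manuscript*

Hoeffding's strong law requires nothing but an integrable kernel. We ask whether the same is true, at almost every point and for every distribution, of nearest neighbor conditional $U$-statistics of degree $k$. With $k_n\asymp n^\beta$ neighbors, the answer is yes if and only if $\beta>1-1/k$. At and below this threshold the exact moment condition is $L\log L$. We also give necessary and sufficient conditions for general regular sequences $k_n$, and for window weights when the design has a density.

*Key words and phrases.* Conditional $U$-statistics, strong law of large numbers, universal pointwise consistency, nearest neighbors, maximal inequality.

## 1. Introduction and main results

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. random vectors, where $X_i\in\mathbb R^d$ has distribution $\mu$. Let $h$ be a Borel kernel of degree $k$, not necessarily symmetric, such that $\mathbb E|h|:=\mathbb E|h(Y_1,\dots,Y_k)|<\infty$. Stute (1991, 1994) proposed to estimate

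$$m(\mathbf x)=\mathbb E[h(Y_1,\dots,Y_k)\mid X_1=x_1,\dots,X_k=x_k]$$

by a local average of the values $h(Y_\pi)=h(Y_{\pi_1},\dots,Y_{\pi_k})$, with $\pi$ running through the $k$-tuples of distinct indices not exceeding $n$. The nearest neighbor (NN) version is

$$m_n(\mathbf x)=k_n^{-k}\sum_\pi h(Y_\pi)\prod_{l=1}^k1\{X_{\pi_l}\text{ is one of the }k_n\text{ NN of }x_l\}.\tag{1.1}$$

We use the maximum norm and break ties as in Devroye, Györfi, Krzyżak and Lugosi (1994). Each data point and each query point carries an independent uniform mark in $[0,1]$. Among equidistant data points, the one whose mark is closer to that of the query comes first.

Let $\mathbf X$ have distribution $\mu^k$ and be independent of the data. Stute (1994) proved that $m_n(\mathbf X)\to m(\mathbf X)$ in the mean, for all distributions and all integrable kernels, whenever

(i) $k_n\to\infty$ and $k_n/n\to0$.

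An ordinary $U$-statistic with an integrable kernel also converges almost surely [Hoeffding (1961)]. It is therefore natural to ask when

$$m_n(\mathbf X)\to m(\mathbf X)\quad\text{with probability }1.\tag{1.2}$$

By Fubini's theorem, (1.2) means almost sure convergence at almost every marked query.

In the regression case $k=1$, Devroye (1981) obtained distribution-free pointwise convergence in the mean. Kozek, Leslie and Schuster (1998) studied the strong law for window estimators. Walk (2008) proved (1.2) for NN estimators and every integrable response, for increasing sequences satisfying (i) that are regularly varying with a positive exponent. His theorem is the closest predecessor of ours. For $k\ge2$, almost sure results under further assumptions are due to Stute (1991), Sen (1994) and Dony and Mason (2008). The last paper, for instance, obtains uniform convergence from a regular design density and a bounded conditional moment of order greater than two. Petit, Biau and Porcher (2025) treat pointwise consistency of a two-sample NN version. We know of no treatment of (1.2) for $k\ge2$ under integrability alone.

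The theorems of Hoeffding and Walk suggest that $k_n\asymp n^\beta$ should work for every $0<\beta<1$. This turns out to be false. (Here $\asymp$ means that the ratio is bounded away from zero and infinity.) Consider the following conditions.

(ii) For some $A<\infty$ and all $n\le n'$, we have $k_n\le Ak_{n'}$ and $k_{n'}/n'\le Ak_n/n$.

(iii) For some $\beta>1-1/k$, some $c>0$ and all $n\le n'$, we have $k_{n'}/k_n\ge c(n'/n)^\beta$.

Condition (ii) only says that the two limits in (i) are approached monotonically, up to a constant factor.

**THEOREM 1.1.** *Assume* (i) *and* (ii). *Then* (1.2) *holds for all distributions and all integrable kernels of degree $k$ if and only if* (iii) *holds.*

*If* (iii) *fails, there is an example in which $X$ is uniform on $[0,1)^d$, $h\ge0$, $m$ is a finite constant and, for every $\mathbf x\in[0,1)^{dk}$,*

$$\limsup_{n\to\infty}m_n(\mathbf x)=\infty\quad\text{with probability }1.\tag{1.3}$$

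For example, the customary choice $k_n\asymp n^{4/(d+4)}$ obeys the universal strong law exactly when $(k-1)d\le3$. Pointwise convergence in probability, in contrast, needs only (i); see Remark 2.8.

The threshold has a simple explanation. An observation $(X_u,Y_u)$ near $x_1$ contributes to (1.1) about $k_n^{-1}$ times the average of $h(Y_u,\cdot)$ over the neighborhoods of $x_2,\dots,x_k$. As these shrink, the average can grow like $(n/k_n)^{k-1}$. Unless $k_n$ outgrows this factor, the same value of $Y$ can do harm at many sample sizes, although it is counted only once in $\mathbb E|h|$.

The number of such sample sizes determines the exact moment condition. Put

$$\lambda_j=2^j\,(k_{2^j}/2^j)^k.$$

Let $N(J)$ be the largest size of a subset of $\{J,\dots,2J-1\}$ in which $\lambda_j\le2\lambda_i$ for all pairs $i<j$. Let $\varphi:[0,\infty)\to[1,\infty)$ be nondecreasing, with $\sup_u\varphi(2u)/\varphi(u)<\infty$.

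**THEOREM 1.2.** *Assume* (i), (ii) *and that $k_n\ge n^\delta$ for some $\delta>0$ and all large $n$. Then* (1.2) *holds for all distributions and all kernels of degree $k$ with*

$$\mathbb E\big[|h|\,\varphi(\log^+|h|)\big]<\infty\tag{1.4}$$

*if and only if $N(J)=O(\varphi(J))$. Otherwise there is an example as in Theorem 1.1 that satisfies* (1.4).

**COROLLARY 1.3.** *Under the assumptions of Theorem 1.2, the condition $\mathbb E|h|\log^+|h|<\infty$ implies* (1.2), *whatever the degree. Moreover, for $k\ge2$:*

(a) *If $k_n\asymp n^\beta$ with $0<\beta\le1-1/k$, then* (1.4) *is universally sufficient if and only if $J=O(\varphi(J))$.*

(b) *If $k_n\asymp n^{1-1/k}\exp\{(\log n)^\theta\}$ with $0<\theta<1$, then* (1.4) *is universally sufficient if and only if $J^{1-\theta}=O(\varphi(J))$.*

The window estimator with width $a_n>0$ is the average of those $h(Y_\pi)$ for which $\|X_{\pi_l}-x_l\|\le a_n$ for all $l$. It is zero if there are none.

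**THEOREM 1.4.** *Theorems 1.1 and 1.2 hold for the window estimator, with $k_n:=na_n^d$, if $\mu$ is restricted to have a Lebesgue density. In particular, let $a_n\asymp n^{-\alpha}$ with $0<\alpha<1/d$. Then* (1.2) *holds for all such distributions and all integrable kernels if and only if $\alpha<1/(kd)$.*

Section 2 proves sufficiency. For arbitrary $\mu$, the statistic (1.1) averages over products of balls that have nearly equal masses but unrelated radii. General rectangles do not differentiate $L^1$, and iterating the one-factor maximal inequality costs $k-1$ logarithms [Jessen, Marcinkiewicz and Zygmund (1935)]. Lemma 2.3 shows that nothing is lost when the masses are equal. Lemma 2.5 is a companion inequality that sums over all scales, and it is there that the threshold enters. The counterexamples are in Section 3.

## 2. Proofs of sufficiency

The letters $c,C$ denote positive finite constants that may change from line to line.

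Let $S=\mathbb R^d\times[0,1]$, and let $\rho$ be the product of $\mu$ and the uniform distribution. For $\xi=(x,\tau)$ and $\zeta=(z,\sigma)$ put $D(\xi,\zeta)=(\|x-z\|,|\tau-\sigma|)$, and order such pairs lexicographically. Define

$$F(\xi,\zeta)=\rho\{\eta:D(\xi,\eta)\le D(\xi,\zeta)\},\qquad B_t(\xi)=\{\zeta:F(\xi,\zeta)\le t\}.$$

The function $F(\xi,\cdot)$ is a randomized probability integral transform of the distance from $x$, so it is uniformly distributed under $\rho$. Hence $\rho(B_t(\xi))=t$ for $0<t\le1$. Also, $B_t(\xi)$ is an initial segment of the order that defines the neighbors of $\xi$.

Our first lemma is a version of the cone argument of Stone (1977). For (b), compare Devroye and Györfi [(1985), page 260] and Györfi, Pestov, Walk and Weiss (2026).

**LEMMA 2.1.** *There are a number $\gamma=\gamma(d)$ and partitions $C_1(\zeta),\dots,C_\gamma(\zeta)$ of $S$, depending measurably on $\zeta\in S$, with the following properties.*

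(a) *If $\xi,\xi'$ lie in the same class and $\zeta\in B_t(\xi)\cap B_{t'}(\xi')$, then $\xi'\in B_t(\xi)$ or $\xi\in B_{t'}(\xi')$.*

(b) $\rho\{\xi:\zeta\in B_t(\xi)\}\le2\gamma t$ *for all $t>0$.*

PROOF. Split the unit sphere into finitely many Borel sets of diameter less than 1. Classify points with $x\ne z$ by the set containing $(x-z)/\|x-z\|$. Put points with $x=z$ into two further classes, according to whether $\tau\ge\sigma$ or not.

Let $\xi,\xi'$ be in the same class. By symmetry assume $D(\xi',\zeta)\le D(\xi,\zeta)$. If $x\ne z$, write $r=\|x-z\|$ and $r'=\|x'-z\|$. Then $0<r'\le r$ and $\|x-x'\|<(r-r')+r'=r$. If $x=z$, then $x'=z$ and $|\tau-\tau'|\le|\tau-\sigma|$. In both cases $D(\xi,\xi')\le D(\xi,\zeta)$, which gives (a).

Let $G$ be the part of the set in (b) lying in one class. By (a) and Fubini's theorem, $\rho(G)^2\le2t\rho(G)$. This gives (b). □

Now let $p\ge1$, and let $\xi,\zeta$ denote points of $S^p$. Put $R_t(\xi)=\prod_{l=1}^pB_t(\xi_l)$. This set is the disjoint union of the sets

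$$R_t^e(\xi)=\{\zeta\in R_t(\xi):\xi_l\in C_{e_l}(\zeta_l)\text{ for all }l\},\qquad e\in\{1,\dots,\gamma\}^p.$$

The following notation will be used repeatedly. Suppose that $1\ge t_1\ge\dots\ge t_L>0$ and that $E_1,\dots,E_L\subset S^p$ are disjoint Borel sets with union $E$. For $\xi\in E_j$ write $j(\xi)=j$, $R(\xi)=R_{t_j}(\xi)$ and $R^e(\xi)=R^e_{t_j}(\xi)$. Let $\omega$ be the measure on $E$ that equals $t_j^{-p}\rho^p$ on $E_j$. By Lemma 2.1(b), for all $\zeta$ and $j$,

$$\omega\{\xi\in E_j:\zeta\in R(\xi)\}\le(2\gamma)^p.\tag{2.1}$$

**LEMMA 2.2.** *If $\xi'\in E$ and $\zeta\in R^e(\xi')$, then*

$$\omega\{\xi:j(\xi)\le j(\xi'),\ \zeta\in R^e(\xi),\ \xi'\notin R(\xi)\}\le2p(4\gamma)^{p-1}.$$

PROOF. Put $t'=t_{j(\xi')}$. For each $\xi$ in the set there is a coordinate $l$ with $\xi_l'\notin B_{t_{j(\xi)}}(\xi_l)$. Lemma 2.1(a) then gives $\xi_l\in B_{t'}(\xi_l')$.

For $i\ge0$, consider those $\xi$ in the set for which $2^it'\le t_{j(\xi)}<2^{i+1}t'$. Applying Lemma 2.1(b) to the remaining coordinates, we see that their $\rho^p$-measure is at most $pt'(4\gamma2^it')^{p-1}$. Their $\omega$-measure is therefore at most $p(4\gamma)^{p-1}2^{-i}$. Sum over $i$. □

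The selection in the next proof is a deterministic relative of the random covering argument of Lindenstrauss (2001).

**LEMMA 2.3.** *For every finite measure $\nu$ on $S^p$ and every $\alpha>0$,*

$$\rho^p\Big\{\xi:\sup_{0<t\le1}t^{-p}\nu(R_t(\xi))>\alpha\Big\}\le C(d,p)\,\frac{\nu(S^p)}{\alpha}.$$

PROOF. At the cost of a factor $2^p$, it suffices to treat the values $t_j=2^{1-j}$, $j\le L$, with a bound independent of $L$. Starting from $v_0=0$, define recursively

$$E_j=\{\xi\notin E_1\cup\dots\cup E_{j-1}:\ \nu(R_{t_j}(\xi))>\alpha t_j^p,\ v_{j-1}(\xi)\le1\},$$

$$v_j(\zeta)=v_{j-1}(\zeta)+t_j^{-p}\rho^p\{\xi\in E_j:\zeta\in R_{t_j}(\xi)\}.$$

The level set is contained in $E\cup\{v_L>1\}$. Since $\int v_L\,d\rho^p=\rho^p(E)$, its measure is at most $2\rho^p(E)$. Moreover, $\alpha\rho^p(E)\le\int v_L\,d\nu$. It remains to show that $v_L\le C(d,p)$.

Fix $\zeta$. Then $v_L(\zeta)=\sum_e\omega(G_e)$, where $G_e=\{\xi\in E:\zeta\in R^e(\xi)\}$. If $G_e$ is nonempty, choose $\xi'\in G_e$ with $i=j(\xi')$ maximal, and split $G_e$ into three parts. The part with $j(\xi)=i$ is bounded by (2.1). The part with $j(\xi)<i$ and $\xi'\in R(\xi)$ has $\omega$-measure at most $v_{i-1}(\xi')\le1$. The rest is bounded by Lemma 2.2. □

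Functions on $\mathbb R^{dk}$ will be regarded as functions on $S^k$ that ignore the marks.

**LEMMA 2.4.** *If $f\in L^1(\mu^k)$, then for $\rho^k$-almost all $\xi$,*

$$t^{-k}\int_{R_t(\xi)}|f-f(\xi)|\,d\rho^k\to0\quad\text{as }t\to0.$$

PROOF. Let $x$ be in the support of $\mu$ and let $\varepsilon>0$. Once $t<\mu\{z:\|z-x\|\le\varepsilon\}$, every $(z,\sigma)\in B_t((x,\tau))$ satisfies $\|z-x\|\le\varepsilon$. This proves the assertion for continuous functions with compact support.

For general $f$ and any such function $g$, the upper limit in question is at most $|f-g|(\xi)+\sup_{t\le1}t^{-k}\int_{R_t(\xi)}|f-g|\,d\rho^k$. Apply Markov's inequality and Lemma 2.3, and let $g\to f$ in $L^1(\mu^k)$. □

The next lemma is the main estimate. Its proof bounds overlaps in mean square, in the spirit of Córdoba and Fefferman (1975).

**LEMMA 2.5.** *Let $1\ge t_1\ge t_2\ge\cdots>0$, and let $\alpha_j>0$ satisfy $\alpha_{j+1}\ge2\alpha_j$. Then, for every finite measure $\nu$ on $S^p$,*

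$$\sum_j\alpha_jt_j^{-p}\,\rho^p\{\xi:\nu(R_{t_j}(\xi))>\alpha_j\}\le C(d,p)\,\nu(S^p).$$

PROOF. We may restrict the sum to $j\le L$. Let $E_j$ consist of those $\xi$ for which $j$ is the largest index with $\nu(R_{t_j}(\xi))>\alpha_j$. The numbers $\alpha_jt_j^{-p}$ at least double at each step, so the sum is at most $2\Sigma$, where

$$\Sigma=\int\alpha_{j(\xi)}\,\omega(d\xi)<\infty.$$

For $\xi\in E$ put $w(\xi)=\alpha_{j(\xi)}/\nu(R(\xi))\le1$, and let

$$v_e(\zeta)=\int w(\xi)1\{\zeta\in R^e(\xi)\}\,\omega(d\xi).$$

Then $\sum_e\int v_e\,d\nu=\Sigma$. By symmetry,

$$\int v_e^2\,d\nu\le2\iint_{j(\xi)\le j(\xi')}w(\xi)w(\xi')\,\nu\big(R^e(\xi)\cap R^e(\xi')\big)\,\omega(d\xi)\,\omega(d\xi').$$

Fix $\xi'$ and split the inner integral. Where $\xi'\in R(\xi)$, the integrand is at most $\alpha_{j(\xi)}$. By (2.1), this part is at most

$$(2\gamma)^p\sum_{j\le j(\xi')}\alpha_j\le C\alpha_{j(\xi')}.$$

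Where $\xi'\notin R(\xi)$, use $w(\xi)\le1$, Fubini's theorem and Lemma 2.2. This part is at most

$$Cw(\xi')\nu(R^e(\xi'))\le C\alpha_{j(\xi')}.$$

Thus $\int v_e^2\,d\nu\le C\Sigma$. The Cauchy–Schwarz inequality now yields $\Sigma\le\gamma^p(C\Sigma\,\nu(S^p))^{1/2}$, and the lemma follows. □

We return to the sample. Let $\hat X_i\in S$ be $X_i$ together with its mark, and let $P$ be the distribution of $Z_i=(\hat X_i,Y_i)$. From now on $z=(z_1,\dots,z_k)$, with $z_l=(\zeta_l,y_l)$, denotes a possible value of $Z_\pi$. The letter $I$ stands for a nonempty subset of $\{1,\dots,k\}$, with complement $I'$, and we put $q=|I|$ and $p=k-q$.

For a bounded kernel $H\ge0$, write $H_I(z_I)=\int H\,P^p(dz_{I'})$. We shall use the standard bound

$$\operatorname{Var}\sum_\pi H(Z_\pi)\le C(k)\sum_In^{2k-q}\int H_I^2\,dP^q.\tag{2.2}$$

Indeed, disjoint tuples give independent terms. There are at most $C(k)n^{2k-q}$ pairs of tuples with $q$ common indices. If these occupy the positions $I_1$ and $I_2$, the covariance is at most $\|H_{I_1}\|_2\|H_{I_2}\|_2$.

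In the next two lemmas we assume the hypotheses of Theorem 1.2, together with (1.4), $N(J)=O(\varphi(J))$ and $h\ge0$. Put

$$s_j=\min_{0\le i\le j}2^{-i}k_{2^i}.$$

Then $s_j\downarrow0$ and, by (ii),

$$k_n/n\asymp s_j\quad\text{for }2^j\le n<2^{j+1}.\tag{2.3}$$

Fix $b_0,b_1,\dots,b_k>0$, let $b=\max(b_1,\dots,b_k)$, and set

$$n_j=\lfloor b_02^j\rfloor,\qquad t_j=bs_j,\qquad K_j=n_jt_j,\qquad h_j=h1\{h\le2^{kj}\}.$$

Only large $j$ will be considered, so that $t_j\le1\le K_j$ and $c2^{\delta j}\le K_j\le C2^j$.

Let $\psi(v)=\min(v^2,1)$. For a kernel $f\ge0$ and $\xi\in S^k$, define

$$g_{Ij}[f](z_I,\xi_{I'})=t_j^{-p}\int f(y)1\{\zeta_{I'}\in R_{t_j}(\xi_{I'})\}\,P^p(dz_{I'}),$$

$$\Delta_{Ij}[f](\xi)=n_j^q\int1\{\zeta_I\in R_{t_j}(\xi_I)\}\,\psi\big(K_j^{-q}g_{Ij}[f]\big)\,P^q(dz_I).$$

When $p=0$, the first formula means $g_{Ij}[f]=f$. Finally, let

$$\Delta_j(\xi)=n_j^kP^k\{\zeta\in R_{t_j}(\xi),\,h(y)>2^{kj}\}+\sum_I\Delta_{Ij}[h_j](\xi).$$

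**LEMMA 2.6.** *For $\rho^k$-almost all $\xi$, we have $\sum_j\Delta_j(\xi)<\infty$.*

PROOF. We show that the series has a finite integral. By Lemma 2.1(b), the first term of $\Delta_j$ has integral at most $C2^{kj}\mathbb P(h>2^{kj})$, which is summable. By the same lemma,

$$\int\Delta_{Ij}[f]\,d\rho^k\le CK_j^q\iint\psi\big(K_j^{-q}g_{Ij}[f]\big)\,d\rho^p\,dP^q.\tag{2.4}$$

Call a set $\Gamma$ of indices a *chain* if $\lambda_j>2\lambda_i$ for all $i<j$ in $\Gamma$. We claim that, for every chain,

$$\sum_{j\in\Gamma}\int\Delta_{Ij}[f]\,d\rho^k\le C\,\mathbb Ef,\tag{2.5}$$

with $C$ independent of $\Gamma$ and $f$.

Note that $K_j^qt_j^p=n_j^qt_j^k\asymp2^{(q-1)j}\lambda_j$, and that the last expression at least doubles along $\Gamma$. Fix $z_I$ and let $\nu(G)=\int f(y)1\{\zeta_{I'}\in G\}P^p(dz_{I'})$. For $0<u<1$, Lemma 2.5 with $\alpha_j=cu2^{(q-1)j}\lambda_j$ gives

$$\sum_{j\in\Gamma}K_j^q\,\rho^p\{g_{Ij}[f]>uK_j^q\}\le Cu^{-1}\int f\,dP^p.$$

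For $p=0$ the same inequality follows by summing a geometric series. Multiply by $2u$, integrate over $u$ and $z_I$, and use $\psi(v)=\int_0^12u1\{v>u\}\,du$. In view of (2.4), this proves (2.5).

By the theorem of Dilworth (1950), a finite partially ordered set whose largest antichain has $N$ elements is a union of $N$ chains. Hence $\{J,\dots,2J-1\}$ is a union of $N(J)$ chains. For $j$ in this block,

$$h_j\le2^{\delta J/4}+f_J,\qquad f_J=h1\{2^{\delta J/4}<h\le2^{2kJ}\}.$$

The function $\psi$ is nondecreasing, and $\psi(u+v)\le2\psi(u)+2\psi(v)$. Apply (2.4) to the constant and (2.5) to $f_J$. We obtain

$$\sum_{J\le j<2J}\int\Delta_{Ij}[h_j]\,d\rho^k\le CJ2^{-\delta J/2}+C\varphi(J)\,\mathbb Ef_J.$$

Now sum over $J=2^i$. Where $f_J>0$, we have $\varphi(J)\le C\varphi(\log^+h)$. At any point only a bounded number of the functions $f_{2^i}$ are positive. The sum is therefore finite by (1.4). □

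For real $n\ge1$ and $u_1,\dots,u_k>0$, put

$$U(n;u_1,\dots,u_k)=\sum_\pi h(Y_\pi)\prod_{l=1}^k1\{\hat X_{\pi_l}\in B_{u_l}(\xi_l)\},$$

where the indices do not exceed $n$. The next proof truncates all partial integrals of the kernel, a device familiar from strong laws for ordinary $U$-statistics [see Latała and Zinn (2000)]. It then fills the gaps by monotonicity, as in Etemadi (1981).

**LEMMA 2.7.** *For $\rho^k$-almost all $\xi$, the following holds with probability 1. For all sequences $u_{nl}\asymp k_n/n$, $1\le l\le k$,*

$$\frac{U(n;u_{n1},\dots,u_{nk})}{n^ku_{n1}\cdots u_{nk}}\to m(\xi).$$

PROOF. It suffices to prove that, for fixed $b_0,\dots,b_k$ and almost all $\xi$, with probability 1,

$$(2^js_j)^{-k}\,U(b_02^j;b_1s_j,\dots,b_ks_j)\to b_0^kb_1\cdots b_k\,m(\xi).\tag{2.6}$$

Indeed, (2.6) then holds simultaneously for all positive rational parameters. The left side is nondecreasing in each parameter and the limit is continuous. The convergence is therefore uniform on compact subsets of $(0,\infty)^{k+1}$, and (2.3) gives the lemma.

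For integers $M$, let $h^M=h1\{h>M\}$, and let $m^M$ be the corresponding regression function. Fix $\xi$ such that $\sum_j\Delta_j(\xi)<\infty$, $m^M(\xi)\to0$, and the conclusion of Lemma 2.4 holds for $m$ and every $m^M$. Almost all $\xi$ qualify. Write $g_{Ij}=g_{Ij}[h_j]$ and $Q_j=\prod_lB_{b_ls_j}(\xi_l)\subset R_{t_j}(\xi)$. Define

$$H_j(z)=K_j^{-k}h(y)1\{\zeta\in Q_j\},\qquad \tilde H_j=H_j\,1\{h\le2^{kj}\}\prod_I1\{g_{Ij}\le K_j^q\}.$$

Let $V_j$ and $\tilde V_j$ be the sums of these kernels over all tuples of distinct indices not exceeding $n_j$. Then (2.6) says that $V_j\to b^{-k}b_1\cdots b_km(\xi)$. By Lemma 2.4, $\mathbb EV_j$ has this limit. We compare $V_j$ with $\mathbb EV_j$ in three steps.

First, take a union bound over the tuples violating $h\le2^{kj}$ and, for each $I$, over the at most $n_j^q$ subtuples in the positions $I$. This gives

$$\mathbb P(V_j\ne\tilde V_j)\le\Delta_j(\xi).$$

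So, with probability 1, $V_j=\tilde V_j$ for all large $j$.

Second, since $K_j^{-k}t_j^p=n_j^{-p}K_j^{-q}$,

$$(\tilde H_j)_I\le n_j^{-p}\,1\{\zeta_I\in R_{t_j}(\xi_I)\}\min(K_j^{-q}g_{Ij},1).$$

Hence (2.2) yields $\operatorname{Var}\tilde V_j\le C\Delta_j(\xi)$. Thus $\tilde V_j-\mathbb E\tilde V_j\to0$ with probability 1.

Third, we have $g_{Ij}\le M+g_{Ij}[h^M]$. Once $K_j\ge2M$, it follows that

$$g_{Ij}1\{g_{Ij}>K_j^q\}\le2g_{Ij}[h^M].$$

Also,

$$H_j-\tilde H_j\le K_j^{-k}1\{\zeta\in R_{t_j}(\xi)\}\Big[h-h_j+\sum_Ih_j1\{g_{Ij}>K_j^q\}\Big].$$

Integrate the term with index $I$ over $z_{I'}$ first. For large $j$ we get

$$0\le\mathbb EV_j-\mathbb E\tilde V_j\le2^{k+1}t_j^{-k}\int_{R_{t_j}(\xi)}m^M\,d\rho^k.$$

The right side tends to $2^{k+1}m^M(\xi)$. Letting $M\to\infty$ shows that $\mathbb EV_j-\mathbb E\tilde V_j\to0$, which completes the proof of (2.6). □

PROOF OF SUFFICIENCY IN THEOREMS 1.1, 1.2 AND 1.4. By linearity, assume $h\ge0$. We begin with Theorem 1.2.

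Fix $0<\varepsilon<1$ and put $u_n^\pm=(1\pm\varepsilon)k_n/n$. For large $n$, the number of data points in $B_{u_n^\pm}(\xi_l)$ is binomial with mean $(1\pm\varepsilon)k_n$. Since $k_n\ge n^\delta$, Chernoff's bound and the Borel–Cantelli lemma show that, with probability 1, the smaller set eventually contains fewer than $k_n$ points and the larger set more than $k_n$. Both are initial segments, so

$$U(n;u_n^-,\dots,u_n^-)\le k_n^km_n(\xi)\le U(n;u_n^+,\dots,u_n^+).\tag{2.7}$$

Apply Lemma 2.7 and let $\varepsilon\downarrow0$ along a sequence.

For Theorem 1.1, condition (iii) gives $k_n\ge cn^\beta$ with $\beta>0$, and

$$\lambda_j/\lambda_i\ge c\,2^{(j-i)(k\beta-k+1)},\qquad i\le j.$$

Since $k\beta-k+1>0$, the numbers $N(J)$ are bounded. So we may take $\varphi\equiv1$ above.

For Theorem 1.4, note that the lemmas did not require $k_n$ to be an integer. Let $f$ be the density of $\mu$. For $\mu$-almost all $x_l$ we have $0<f(x_l)<\infty$ and

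$$u_{nl}:=\mu\{x:\|x-x_l\|\le a_n\}\sim2^df(x_l)\,k_n/n.$$

The product of this window with $[0,1]$ is contained in $B_{u_{nl}}(\xi_l)$ and has the same measure. With probability 1, the window estimator is therefore the ratio of $U(n;u_{n1},\dots,u_{nk})$ to the same sum for the kernel 1. Apply Lemma 2.7 to both. □

**REMARK 2.8.** Under (i) alone, the NN estimator converges in probability at almost every $\xi$, for every integrable $h$. To see this, take $h\ge0$ and note that (2.7) holds with probability tending to one. Divide its outer terms by $(nu_n^\pm)^k$. By (2.2) and Lemma 2.4, the contribution of $h-h^M$ has variance $O(1/k_n)$ and mean tending to $m(\xi)-m^M(\xi)$. The contribution of $h^M$ is nonnegative, and its mean tends to $m^M(\xi)$, which is small for large $M$.

## 3. Counterexamples

We assume (i) and (ii), and treat NN and window weights together. Put $p=k-1$.

In this section $t_j$ is the largest integer power of $2^{-d}$ not exceeding $2^{-d-2}s_j$, and $K_j$ is the largest integer power of 2 not exceeding $\max_{i\le j}k_{2^i}$. Again only large $j$ matter. The sequence $t_j$ is nonincreasing, $K_j$ is nondecreasing, and

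$$K_j\asymp k_{2^j}\asymp2^jt_j,\qquad\lambda_j^*:=K_jt_j^p\asymp\lambda_j,\qquad K_j\le C2^{j-i}K_i\quad(i\le j).\tag{3.1}$$

For a finite set $\Gamma$ of indices, let $K'$ and $K''$ be the first and last values of $K_j$ on $\Gamma$. Call $\Gamma$ a *ladder* if $\lambda_j^*$ is nonincreasing on $\Gamma$ and $K''\le(K')^{3/2}$.

**LEMMA 3.1.** *Let $\Gamma_1,\Gamma_2,\dots$ be disjoint ladders, with sizes $L_r$ and end values $K_r',K_r''$. Suppose that $K_r'\ge4^r$ and*

$$\sum_r\frac r{L_r}\,\varphi\big(\log(rK_r'')\big)<\infty.\tag{3.2}$$

*Then there is an example with $X$ uniform on $[0,1)^d$, $h\ge0$ and $m$ constant, in which* (1.4) *holds and* (1.3) *holds for every $\mathbf x\in[0,1)^{dk}$.*

PROOF. A *$j$-cell* is a product of $p$ half-open dyadic subcubes of $[0,1)^d$, each of volume $t_j$. For $p=0$ there is a single cell, consisting of one point.

For each $r$ we construct nested random sets $G_j$, $j\in\Gamma_r$, where $G_j$ is a union of $j$-cells. The first set is $[0,1)^{dp}$. Let $i<j$ be consecutive in $\Gamma_r$. Each $i$-cell of $G_i$ consists of $(t_i/t_j)^p$ $j$-cells. Of these we keep

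$$\lambda_i^*/\lambda_j^*=(K_i/K_j)(t_i/t_j)^p,$$

chosen uniformly at random, and the cells kept form $G_j$. This is possible because the displayed number is a power of 2 lying between 1 and $(t_i/t_j)^p$.

Any given $j$-cell belongs to $G_j$ with probability $K_r'/K_j$. The last set fills a fraction $K_j/K_r''$ of every $j$-cell of $G_j$. Let $g$ be $rK_r''$ times the indicator of the last set. Then

$$g\text{ has average }rK_j\text{ on every }j\text{-cell of }G_j.\tag{3.3}$$

Let $V$ be a discrete random variable, independent of $X$, defined as follows. With probability $1/(L_rK_r')$ it has *type $r$* and records a realization of the system just constructed, with function $g_V$. These probabilities sum to less than 1. With the remaining probability, $g_V=0$. Put $Y=(X,V)$, which may be coded as a real number, and

$$h\big((x_1,v_1),\dots,(x_k,v_k)\big)=g_{v_1}(x_2,\dots,x_k).$$

For every $\mathbf x\in[0,1)^{dk}$,

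$$m(\mathbf x)=\sum_r\frac1{L_rK_r'}\cdot\frac{K_r'}{K_r''}\cdot rK_r''=\sum_r\frac r{L_r}.$$

In the same way, the expectation in (1.4) equals the sum (3.2).

Now fix $\mathbf x$. For $j\in\Gamma_r$ put $n=2^j$, and let $Q_l$ be the dyadic cube of volume $t_j$ containing $x_l$. For $n/2<u\le n$, consider the event

$$A_u=\{X_u\in Q_1,\ V_u\text{ has type }r,\ Q_2\times\dots\times Q_k\subset G_j(V_u)\}.$$

Its probability is $t_j/(L_rK_j)$. By (3.1),

$$\sum_{j\in\Gamma_r}\ \sum_{2^{j-1}<u\le2^j}\mathbb P(A_u)\asymp1,\tag{3.4}$$

uniformly in $r$. The events $A_u$ depend on different observations, so with probability 1 infinitely many of them occur.

We claim that

$$\mathbb P\big(m_n(\mathbf x)<cr\mid A_u\big)\le C2^{-r}.\tag{3.5}$$

Condition on a value of $(X_u,V_u)$ for which $A_u$ occurs. Let $\Sigma_u$ be the sum of $h(Y_\pi)$ over those $\pi$ with $\pi_1=u$ and $X_{\pi_l}\in Q_l$ for $l\ge2$. By (3.3), its conditional mean is

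$$(n-1)\cdots(n-p)\,t_j^p\,rK_j\ge crK_j^k.$$

Apply (2.2), in degree $p$, to the kernel $H=g_{V_u}1_{Q_2\times\dots\times Q_k}$. Its partial integrals with $q$ free variables satisfy $H_I\le rK_r''t_j^{p-q}$ and $\int H_I=rK_jt_j^p$. The conditional variance of $\Sigma_u$ is therefore at most

$$Cr^2K_r''K_j\sum_{q=1}^p(nt_j)^{2p-q}\le Cr^2K_r''K_j^{2k-2}.$$

Since $K_r''/K_j^2\le(K_r')^{-1/2}\le2^{-r}$, Chebyshev's inequality gives $\Sigma_u\ge crk_n^k$ outside an event of conditional probability at most $C2^{-r}$.

Next we bound the weights of the terms of $\Sigma_u$ from below. The closed ball of radius $t_j^{1/d}$ about $x_l$ contains $Q_l$ and has mass at most $2^dt_j\le k_n/(4n)$. By Chebyshev's inequality, outside an event of conditional probability $C/K_j\le C2^{-r}$, each of these $k$ balls contains at most $k_n$ data points. Every term of $\Sigma_u$ then has NN weight $k_n^{-k}$.

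In the window case $t_j^{1/d}\le a_n$, so $Q_l$ lies in the window about $x_l$. Outside an event of conditional probability $C/K_j$, each window contains at most $2^{d+1}k_n$ points. Every term of $\Sigma_u$ then has weight at least $ck_n^{-k}$. As $h\ge0$, this proves (3.5) in both cases.

By (3.4), (3.5) and the Borel–Cantelli lemma, with probability 1 only finitely many of the events $A_u\cap\{m_n(\mathbf x)<cr\}$ occur. Since infinitely many $A_u$ occur and each ladder is finite, (1.3) follows. □

PROOF OF NECESSITY IN THEOREM 1.1. Suppose that (iii) fails. The integers $\ell_j=\log_2\lambda_j^*$ satisfy $|\ell_{j+1}-\ell_j|\le\kappa$ for some integer $\kappa\ge1$.

For each $w\ge1$ there are infinitely many $j$ with $\ell_{j+w}\le\ell_j$. Otherwise $\ell_{j+w}\ge\ell_j+1$ for all large $j$, whence $\lambda_j/\lambda_i\ge c2^{(j-i)/w}$ for all $i\le j$. Together with (ii), this would give (iii) with $\beta=1-1/k+1/(kw)$.

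Given $L$, take $w=2\kappa L^2$ and such a $j$. If $|\ell_i-\ell_j|<\kappa L$ throughout $[j,j+w]$, then some value is taken at least $L$ times in this interval. If not, there are $i<i'$ in the interval with $\ell_{i'}\le\ell_i-\kappa L$. The successive record minima from $i$ to $i'$ then number at least $L$. In either case $\lambda^*$ is nonincreasing on some $L$ indices in $[j,j+w]$.

By (3.1), these indices have $K''\le C2^wK'$, so they form a ladder if $j$ is large enough. We can thus choose disjoint ladders with $L_r=4^r$ and $K_r'\ge4^r$. Apply Lemma 3.1 with $\varphi\equiv1$. □

PROOF OF NECESSITY IN THEOREM 1.2. Take a subset of $\{J,\dots,2J-1\}$ that attains $N(J)$. On it, $\lambda_j^*\le C\lambda_i^*$ for all $i<j$. The $\lambda_j^*$ are powers of 2, so their strictly increasing subsequences on this set have bounded length. By Dilworth's theorem there is a nonincreasing subsequence of length at least $cN(J)$.

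A fixed proportion of its indices lies in one interval of length $\delta J/4$. For those indices, $K''\le C2^{\delta J/4}K'$ and $K'\ge c2^{\delta J}$. For large $J$ they therefore form a ladder of size at least $cN(J)$, with $K''\le C4^J$.

If $N(J)/\varphi(J)$ is unbounded, choose $J_r\ge r$ with $J_{r+1}\ge2J_r$ and $N(J_r)\ge4^r\varphi(J_r)$, so large that the corresponding ladders have $K_r'\ge4^r$. Then $\varphi(\log(rK_r''))\le C\varphi(J_r)$, so the $r$th term in (3.2) is $O(r4^{-r})$. Apply Lemma 3.1. □

Since Lemma 3.1 covers window weights and uses a uniform design, Theorem 1.4 is now also proved.

PROOF OF COROLLARY 1.3. The first assertion follows from $N(J)\le J$. In case (a), $\lambda_j\le C\lambda_i$ for $i<j$. Chains then have bounded length, so $N(J)\ge cJ$ by Dilworth's theorem.

In case (b), $\log\lambda_j=k(j\log2)^\theta+O(1)$. Chains in $\{J,\dots,2J-1\}$ have length $O(J^\theta)$, so $N(J)\ge cJ^{1-\theta}$. Within this block, $\lambda_j>2\lambda_i$ whenever $j-i\ge CJ^{1-\theta}$, so $N(J)\le CJ^{1-\theta}$. In both cases Theorem 1.2 gives the assertion. □
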